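# The Critical Bandwidth for Stable Posterior Weights in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior covariance estimates of Cai, Chow and Xi involve a constant $\Gamma_p$, the largest $p$-norm of the posterior weights over the whole space. For fixed observations it tends to $1$ as the Gaussian bandwidth $\rho$ tends to $0$. We ask how small $\rho$ has to be when $r$ observations may be placed anywhere in $[0,1]$. The answer is $\rho_*=3(128\pi^2)^{-1/4}r^{-3/4}$, far above the mean spacing $1/r$. If $\rho$ is below $\rho_*$ by any fixed factor, some observation set has $\Gamma_\infty=1+o(1)$. If $\rho$ is above $\rho_*$ by any fixed factor, every observation set has $\Gamma_p\ge e^{c\sqrt r}$ for all $p$. Sets that remain stable at the threshold have a unique limiting density, which vanishes at the boundary like a cube root. We also give bounds in $\mathbb R^d$ and show that product grids are not optimal for $d\ge4$.

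## 1. Introduction

Let $f$ be a centered Gaussian process on $\mathbb R^d$ with covariance
$$\kappa_\rho(u,v)=\exp\Big(-\frac{\|u-v\|^2}{2\rho^2}\Big),$$
observed without noise on $S=\{s_1,\dots,s_r\}$. Write $K_{UV}=[\kappa_\rho(u,v)]_{u\in U,v\in V}$. The posterior mean at $y$ is $\sum_j\ell_j(y)f(s_j)$, where the weights $\ell_j(y)$ are the entries of $K_{SS}^{-1}K_{Sy}$. The posterior covariance is
$$R_{S,\rho}(x,y)=\kappa_\rho(x,y)-K_{xS}K_{SS}^{-1}K_{Sy}.$$

Cai, Chow and Xi [5] describe this function for small bandwidth through the inequality
$$|R_{S,\rho}(x,y)-\kappa_\rho(x,y)|\le\sqrt r\,\Gamma_2\,e^{-\operatorname{dist}(x,S)^2/2\rho^2},\qquad \Gamma_p:=\max_{y\in\mathbb R^d}\|K_{SS}^{-1}K_{Sy}\|_p. \tag{1.1}$$
They prove that $\Gamma_p\to1$ as $\rho\to0$ with $S$ fixed [5, Proposition 3.4], and they base a variance indicator on this limit. The constants $\Gamma_p$ also measure how much an error in the data can be amplified in a prediction, inside or outside the observed region.

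The limit does not say how small $\rho$ must be for a given number of observations. This leads to our question: *what is the largest bandwidth at which $r$ points can be placed in a fixed domain without making $\Gamma_p$ large?*

Existing stability results concern other settings. On an infinite lattice, the Lebesgue constant $\Gamma_1$ grows only logarithmically with the bandwidth [13]. Baranov, Belov and Gröchenig [2] characterize the stable interpolation nodes for Gaussians centered on a lattice: their average displacement from the lattice must stay below half a spacing. On an interval, Platte and Driscoll [12] and Platte [11] analyze convergence and the Runge phenomenon by potential theory. The scaling $\rho\propto r^{-3/4}$ occurs in Boyd's study [4] of uniform grids, as a remedy for that phenomenon. Karvonen and Oates [7] quantify the decay of the variance and the ill-conditioning of $K_{SS}$. To our knowledge, neither the best value of $\Gamma_p$ over arbitrary finite sets nor the order of the critical bandwidth was known.

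We show that on $[0,1]$ there is a sharp transition at
$$\rho_*(r)=\frac{3}{(128\pi^2)^{1/4}}\,r^{-3/4}\approx0.503\,r^{-3/4}. \tag{1.2}$$
Below $\rho_*$ we use weighted Fekete points [14]. We count them by a dimension argument in the manner of Landau [9], whose method was applied to weighted Fekete sets in [1]. Above $\rho_*$ we use exponential weights, as Combes and Thomas [6] do, but in order to show that a function cannot decay quickly. This half of the argument assumes no regularity of $S$.

Section 2 examines two standard designs. Section 3 proves the transition, Section 4 treats higher dimensions, and Section 5 lists what remains open.

**Notation.** We rescale so that the bandwidth is $1$ and the domain is $[0,L]^d$, with $L=1/\rho$. This does not change $\Gamma_p$. Complex points are written $z=x+it$, and $\kappa(z)=e^{-z\cdot z/2}$. Let $\mathcal H$ be the Hilbert space of entire functions with reproducing kernel $\kappa(z-\bar w)$, which is Bargmann's space [3] multiplied by $\kappa$. Thus
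$$|g(x+it)|\le\|g\|_{\mathcal H}\,e^{\|t\|^2}. \tag{1.3}$$
We put
$$G=K_{SS}^{-1},\qquad \ell_j(z)=\sum_kG_{jk}\,\kappa(z-s_k),\qquad \Phi_j=\tfrac12\log G_{jj}.$$
Then $\ell_j(s_k)=\delta_{jk}$, $\|\ell_j\|_{\mathcal H}=e^{\Phi_j}$ and $|G_{jk}|\le e^{\Phi_j+\Phi_k}$.

The posterior variance $\operatorname{Var}(y)$ is the maximum of $|g(y)|^2$ over the functions in the unit ball of $\mathcal H$ that vanish on $S$. We write $V_j$ for the variance given $S\setminus\{s_j\}$. Since $V_j(s_j)=e^{-2\Phi_j}$, we have $\Phi_j\ge0$. The positive constants $c,C$ may change from line to line and never depend on $S$, $r$ or $L$.

## 2. Preliminary Observations

For $d=1$, let $\Gamma_p^*(r,\rho)$ be the infimum of $\Gamma_p$ over the $r$-point subsets of $[0,L]$. It is nondecreasing in $\rho$, because the interval shrinks as $\rho$ grows. Also
$$1\le\Gamma_\infty\le\Gamma_p\le r^{1/p}\,\Gamma_\infty,$$
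so polynomial growth in $r$ does not depend on the choice of $p$. Define
$$\delta(x)=\min(x,L-x),\qquad c_*L^{4/3}=\frac1\pi\int_0^L\big(3\pi\delta(x)\big)^{1/3}dx .$$
Then $c_*=(81/128\pi^2)^{1/3}$, and $\rho=\lambda\rho_*(r)$ is equivalent to $r=\lambda^{4/3}c_*L^{4/3}$.

Consider first equispaced points with density $n=(r-1)/L\ge1$. By Poisson summation, the symbol of the Toeplitz matrix $K_{SS}$ is at least $e^{-\pi^2n^2/2}$. Since $\|GK_{Sy}\|_2^2\le\|G\|\,K_{yS}GK_{Sy}\le\|G\|$, we get
$$\log\Gamma_2\le\tfrac{\pi^2}{4}n^2\le\tfrac{\pi^2}{4}r^2\rho^2. \tag{2.1}$$
Corollary 3.9 will show that this order of growth is correct. Equispaced points therefore lose polynomial stability already at $\rho\asymp\sqrt{\log r}/r$.

A second standard choice maximizes a determinant. We record the classical exchange argument in the form needed later.

**Lemma 2.1.** *Let $\phi$ be a real function on $\Omega\subseteq\mathbb R^d$. Suppose that $S$ maximizes*
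$$\tfrac12\log\det K_{SS}+\sum_k\phi(s_k) \tag{2.2}$$
*among the $r$-point subsets of $\Omega$. Then, for every $j$ and every $y\in\Omega$,*
$$V_j(y)^{1/2}\le e^{\phi(s_j)-\phi(y)-\Phi_j},\qquad|\ell_j(y)|\le e^{\phi(s_j)-\phi(y)}.$$

*Proof.* Replacing $s_j$ by $y$ multiplies the determinant by $V_j(y)/V_j(s_j)$, which gives the first inequality. The function $\ell_j$ vanishes on $S\setminus\{s_j\}$, so $|\ell_j(y)|\le e^{\Phi_j}V_j(y)^{1/2}$. ∎

Taking $\phi=0$ shows that, at any bandwidth, the weights can be kept below $1$ *inside* the domain. The difficulty in (1.1) is to control interpolation and extrapolation with the same set.

## 3. Theoretical Analysis

We begin with three lemmas that serve both bandwidth regimes. Put
$$\omega(z)=e^{-2\|t\|^2}\sum_{k,l}G_{kl}\,\kappa(z-s_k)\overline{\kappa(z-s_l)}.$$

**Lemma 3.1.** *We have $0\le\omega\le1$, $\pi^{-d}\iint\omega\,dx\,dt=r$, and*
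$$1-\omega(z)=e^{-2\|t\|^2}\max\{|g(z)|^2:\ \|g\|_{\mathcal H}\le1,\ g|_S=0\}. \tag{3.1}$$
*If $d=1$, then for every $j$ and every real $\eta$,*
$$\frac1\pi\iint|\ell_j(x+it)|^2e^{-2t^2-2\eta x}\cos(2\eta t)\,dx\,dt=e^{2(\Phi_j-\eta s_j)}. \tag{3.2}$$

*Proof.* The number $\omega(z)$ is the squared norm of the projection of the normalized reproducing kernel at $z$ onto $\operatorname{span}\{\kappa(\cdot-s_k)\}$. This gives $0\le\omega\le1$ and (3.1).

For real $a,b$,
$$\kappa(z-a)\overline{\kappa(z-b)}\,e^{-2\|t\|^2}=\exp\Big(-\big\|x-\tfrac{a+b}2\big\|^2-\tfrac{\|a-b\|^2}4-\|t\|^2+it\cdot(a-b)\Big). \tag{3.3}$$
The integral of (3.3) against $\pi^{-d}e^{\zeta\cdot z}\,dx\,dt$ equals $\kappa(a-b)e^{\zeta\cdot b}$. With $\zeta=0$ we obtain $\pi^{-d}\iint\omega=\operatorname{tr}(GK_{SS})=r$. For $d=1$ we also obtain
$$\frac1\pi\iint|\ell_j|^2e^{-2t^2+\zeta z}\,dx\,dt=\sum_lG_{jl}\,\ell_j(s_l)\,e^{\zeta s_l}=G_{jj}e^{\zeta s_j}.$$
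Setting $\zeta=-2\eta$ and taking real parts gives (3.2). ∎

In the rest of this section $d=1$ and $s_1<\dots<s_r$.

**Lemma 3.2.** *Let $\tau\ge2$, $B\ge1$ and $x_0\in\mathbb R$. Suppose that $\|g\|_{\mathcal H}\le e^{\tau^2}$ and that $|g(x)|\le Be^{(x-x_0)^2/\tau^2}$ on $\mathbb R$. Then*
$$|g(x+it)|\le eB\exp\big(2\tau|t|+(x-x_0)^2/\tau^2\big)\qquad(|t|\le\tau).$$

*Proof.* By (1.3), the function $g(z)e^{-(z-x_0)^2/\tau^2}$ is bounded in the strip $|t|\le\tau$. Its modulus is at most $B$ for $t=0$ and at most $e^{2\tau^2+1}$ for $t=\pm\tau$. The three lines theorem bounds it by $eBe^{2\tau|t|}$. ∎

**Lemma 3.3.** *Let $J$ be an interval of length $w$, and let $\tau\ge2$, $B\ge1$. Suppose that every $s_j\in J$ satisfies $\Phi_j\le\tau^2$ and $|\ell_j(x)|\le Be^{(x-s_j)^2/\tau^2}$ on $\mathbb R$. Then, with an absolute constant $C$,*
$$\#(S\cap J)\le\frac1\pi(2\tau+\Delta)(w+\Delta),\qquad\Delta=C\sqrt{\log(2Br)}.$$

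*Proof.* For $s_j\in J$ let $g_j(z)=\ell_j(z)e^{-(z-s_j)^2}$. Lemma 3.2 for $|t|\le\tau$, and (1.3) for $|t|\ge\tau$, give
$$|g_j(x+it)|\le eB\exp\big(2\tau|t|+2t^2-\tfrac34(x-s_j)^2\big).$$
Moving the contour of the Fourier integral to $|t|=(|\xi|-2\tau)/4$ yields
$$|\hat g_j(\xi)|\le CBe^{-(|\xi|-2\tau)^2/8}\qquad(|\xi|\ge2\tau).$$

Let $\Delta\ge1$ and $\Pi=w+\Delta$. For $s_j,s_k\in J$, Poisson summation reads
$$\sum_{m\in\mathbb Z}g_j(s_k+m\Pi)=\frac1\Pi\sum_{\xi\in(2\pi/\Pi)\mathbb Z}\hat g_j(\xi)e^{i\xi s_k}.$$
The term $m=0$ equals $\delta_{jk}$. The terms with $m\ne0$ on the left and those with $|\xi|>2\tau+\Delta$ on the right contribute at most $CBe^{-\Delta^2/8}$ in total. For $\Delta$ as in the statement this is at most $1/(2r)$.

The remaining terms on the right therefore form a matrix within $1/(2r)$ of the identity in every entry, and such a matrix is invertible. Its rank is at most the number of remaining frequencies, which is at most $(2\tau+\Delta)\Pi/\pi+1$. Enlarging $C$ absorbs the last term. ∎

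### 3.1. Small Bandwidth Case

The next lemma bounds all the weights in terms of the numbers $F_i=\ell_i'(s_i)$. Its proof carries the diagonal dominance argument of [8, Proposition 4.1] from a truncated kernel over to the full kernel.

**Lemma 3.4.** *Let $y>s_j$. For each $i$ with $s_j\le s_i<y$, put $v_i=\min(s_{i+1},y)-s_i$, where $s_{r+1}=\infty$. Then, summing over these $i$,*
$$\log|\ell_j(y)|\le\sum_i\big(F_iv_i-\tfrac12v_i^2\big).$$

*Proof.* A nonzero combination of the $r$ exponentials $e^{s_kx}$ has at most $r-1$ real zeros, counted with multiplicity. Hence $E(Y)=\det[e^{y_is_k}]$ does not vanish on the convex set $y_1<\dots<y_r$. It is positive there because $E(S)>0$.

Let $u_k$ be the combination of these exponentials with $u_k(y_i)=\delta_{ik}$. Replacing $y_i,y_k$ by $a,b$ multiplies $E$ by $u_i(a)u_k(b)-u_k(a)u_i(b)$. Therefore
$$\partial_i\partial_k\log E=-u_k'(y_i)\,u_i'(y_k)\qquad(i\ne k).$$
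By the bound on zeros, $u_k$ has the same simple zeros and the same signs as the corresponding Lagrange polynomial. For Lagrange polynomials the right side equals $(y_i-y_k)^{-2}$, so it is positive here too.

Adding a constant to every $y_i$ changes $\log E$ linearly, so each row of the Hessian sums to zero. The Hessian is thus the negative of a weighted graph Laplacian, and $\log E$ is concave.

Now $\log\det K_{YS}=\log E(Y)-\|Y\|^2/2+\text{const}$, and its gradient at $Y=S$ is $(F_i)_i$. It follows that
$$\log\frac{\det K_{YS}}{\det K_{SS}}\le\sum_i\Big(F_i(y_i-s_i)-\tfrac12(y_i-s_i)^2\Big).$$
For $y\notin S$, take $Y$ to be $(S\setminus\{s_j\})\cup\{y\}$ in increasing order. The nonzero displacements are the $v_i$, and by Cramer's rule the ratio is $|\ell_j(y)|$. For $y\in S$ we have $\ell_j(y)=0$. ∎

Each term in the lemma is nonpositive when $F_i\le v_i/2$, a condition that recalls the half spacing in [2]. We now choose $\phi$ so that it holds on average.

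**Theorem 3.5.** *Let $0<\lambda<1$. For all sufficiently large $r$ and all $\rho\le\lambda\rho_*(r)$,*
$$\Gamma_\infty^*(r,\rho)\le1+C_\lambda r^{-1/4}\log r.$$
*In particular, $\Gamma_p^*(r,\rho)\le2r^{1/p}$.*

*Proof.* By monotonicity we may assume $r=\lambda^{4/3}c_*L^{4/3}$. For $0<\theta<1$ and $\epsilon>0$, define on $[0,L]$
$$\psi(x)=\Big(\frac{3\pi\theta}8\big(\delta(x)+\epsilon L\big)\Big)^{2/3},\qquad\phi=\psi-\psi(0).$$
Extend $\phi$ to $\mathbb R$ by its tangent lines at $0$ and $L$. It is then negative outside $[0,L]$. On $[0,L]$ its one-sided derivatives satisfy
$$|\phi'|=\frac{\pi\theta}{4\sqrt\psi}. \tag{3.4}$$

By scaling, $\frac2\pi\int_0^L\sqrt\phi=c(\theta,\epsilon)L^{4/3}$, and $c(\theta,\epsilon)\to c_*$ as $\theta\to1$ and $\epsilon\to0$. Fix $\theta$ and $\epsilon$ with $c(\theta,\epsilon)>\lambda^{4/3}c_*$. Constants may now depend on them.

We have $\sqrt\psi\asymp L^{1/3}$, and the Lipschitz constant of $\phi$ is $O(L^{-1/3})$. Hence there is a constant $B\ge1$ such that
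$$e^{\phi(x_0)-\phi(x)}\le Be^{(x-x_0)^2/\tau^2}\qquad(x,x_0\in\mathbb R,\ \ 0<\tau^2\le\max\psi). \tag{3.5}$$

Let $S$ maximize (2.2) with $\Omega=\mathbb R$. A maximizer exists, because $\det K_{SS}\le1$, the determinant tends to $0$ when points collide, and $\phi\to-\infty$ at infinity.

*Step 1: $\Phi_j<\phi(s_j)$ for every $j$.* Suppose this fails for some $j$. Lemma 2.1 then gives $\operatorname{Var}\le V_j\le e^{-2\phi}$ on $\mathbb R$.

Take $x_0$ with $\tau^2:=\phi(x_0)\ge4$, and take $g$ in the unit ball of $\mathcal H$ vanishing on $S$. By (3.5), Lemma 3.2 applies to $e^{\tau^2}g$. Together with (3.1), it gives
$$1-\omega(x_0+it)\le e^2B^2e^{-2(\tau-|t|)^2}\qquad(|t|\le\tau).$$
Thus $\int\omega(x_0+it)\,dt\ge2\sqrt{\phi(x_0)}-C$. With $C\ge4$ this also holds when $0\le\phi(x_0)<4$. Integrating over $x_0\in[0,L]$ and using Lemma 3.1, we obtain $r\ge c(\theta,\epsilon)L^{4/3}-CL$. This is false for large $L$.

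Since $\Phi_j\ge0$, Step 1 also shows that $S\subset(0,L)$.

*Step 2: local estimates.* The derivative of $\frac12\log\det K_{SS}$ with respect to $s_i$ is $F_i$. Maximality and (3.4) give
$$|F_i|\le\frac{\pi\theta}{4\sqrt{\psi(s_i)}},$$
also when $s_i=L/2$.

Put $w=\log L$. For an interval $J\subset[0,L]$ of length at most $w$, let
$$\tau=\max_J\sqrt\psi,\qquad F_J=\max_J\frac{\pi\theta}{4\sqrt\psi}=(1+o(1))\frac{\pi\theta}{4\tau}.$$
By Step 1, Lemma 2.1 and (3.5), Lemma 3.3 applies with $\Delta=O(\sqrt{\log L})$. It gives $\#(S\cap J)\le(1+o(1))\,2\tau w/\pi$. These estimates are uniform in $J$, and $\theta<1$. Hence, for large $L$,
$$2F_J\,\#(S\cap J)\le w. \tag{3.6}$$

*Step 3: the weights.* Let $y>s_j$. Divide the points of $S\cap[s_j,y)$ into consecutive groups as follows. Each group starts at the first unused point $a$ and consists of those points that lie in $J=[a,a+w]\cap[0,L]$.

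Suppose a group has $N$ points, and let $W$ be the sum of their $v_i$. By the Cauchy–Schwarz inequality and (3.6), its contribution to the sum in Lemma 3.4 is at most
$$F_JW-\frac{W^2}{2N}\le F_JW\Big(1-\frac Ww\Big).$$
Every group except the last has $W>w$, so its contribution is negative. The last group contributes at most $F_Jw/4$. Therefore
$$\log|\ell_j(y)|\le CL^{-1/3}\log L.$$
The case $y<s_j$ follows by the reflection $x\mapsto L-x$, which preserves $\phi$. Since $L\asymp r^{3/4}$, the theorem follows. ∎

> *For a well-chosen observation set, the small bandwidth regime extends to bandwidths of order $r^{1/4}$ times the mean spacing.*

### 3.2. Large Bandwidth Case

Now let $S\subset[0,L]$ be arbitrary, with $L\ge1$. Put
$$B=13r^2\,\Gamma_\infty,\qquad\gamma=\log(2rL\,\Gamma_\infty).$$
For $0<\eta\le1$ define
$$\Lambda(\eta)=\max_k(\Phi_k-\eta s_k),\qquad A_\eta(x)=\Lambda(\eta)+\eta x.$$
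The graph of $A_\eta$ is the lowest line of slope $\eta$ lying above all the points $(s_k,\Phi_k)$.

**Lemma 3.6.** *For every $j$ and every $z=x+it$, with $A=A_\eta(x)$,*
$$|\ell_j(z)|e^{-t^2}\le Be^{A}. \tag{3.7}$$
*If $A>t^2$, then also*
$$|\ell_j(z)|e^{-t^2}\le B\exp\big(A-(\sqrt A-|t|)^2\big). \tag{3.8}$$

*Proof.* From $\kappa(s_i-\eta-s_l)=\kappa(s_i-s_l)e^{\eta(s_i-s_l)-\eta^2/2}$ and $GK_{SS}=I$, we obtain
$$\sum_iG_{ki}e^{-\eta s_i}\,\ell_j(s_i-\eta)=G_{jk}e^{-\eta s_k-\eta^2/2}.$$
Since $|G_{ki}|e^{-\eta s_i}\le e^{\Phi_k+\Lambda(\eta)}$ and $\Phi_k\le A_\eta(s_k)$, it follows that
$$|G_{jk}|\le e^{1/2}r\,\Gamma_\infty\,e^{2A_\eta(s_k)}.$$
Moreover, $2A_\eta(s_k)-(x-s_k)^2/2\le2A_\eta(x)+2$. Summing over $k$ gives
$$|\ell_j(x+it)|\le B\exp\big(2A_\eta(x)+t^2/2\big). \tag{3.9}$$
This proves (3.7) when $A\le0$ or $t^2\ge4A$.

For $\tau>0$, consider
$$\log|\ell_j(x+it)|-\log B-\frac t\tau\Big(2A_\eta(x)+\frac{\tau^2}2\Big).$$
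This function is subharmonic, because $t$ and $xt$ are harmonic. It is nonpositive on the lines $t=0$ and $t=\tau$, and between them it tends to $-\infty$ as $|x|\to\infty$. Hence it is nonpositive in the strip.

At a point with $A>0$ and $|t|\le2\sqrt A$, choose $\tau=2\sqrt A$ and use the symmetry in $t$. This gives $|\ell_j(z)|\le Be^{2|t|\sqrt A}$, which implies (3.8) and the remaining case of (3.7). ∎

The next theorem shows that, unless $\Gamma_\infty$ is large, the variances $V_j(s_j)=e^{-2\Phi_j}$ can decrease only slowly with the distance to the boundary.

**Theorem 3.7.** *There is an absolute constant $C$ such that, for every $j$,*
$$\sqrt{\Phi_j}\le\Big(\frac{3\pi}8\,\delta(s_j)\Big)^{1/3}+C\sqrt\gamma. \tag{3.10}$$
*Consequently, every closed interval $J\subset[0,L]$ satisfies*
$$\#(S\cap J)\le\frac1\pi\Big(\big(3\pi\max_J\delta\big)^{1/3}+C\sqrt\gamma\Big)\big(|J|+C\sqrt\gamma\big). \tag{3.11}$$

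*Proof.* Consider the convex, piecewise linear function
$$N(T)=\max_k\Big(T\Phi_k-\frac\pi4s_k\Big),\qquad T\ge0.$$
For $T\ge1$ we have $N(T)=T\Lambda(\pi/4T)$. The right derivative $D(T)$ of $N$ is nondecreasing, and it equals $\Phi_j$ for some index $j$ attaining the maximum.

Let $P=\max(1,\max_k\sqrt{\Phi_k})$, and define $b>1$ by $e^{b^2}=2BP^2$. We first prove the implication
$$4b\le T\le P\ \text{ and }\ D(T)\le4T^2\quad\Longrightarrow\quad D(T-b)\le T^2+3bT. \tag{3.12}$$

Set $T'=T-b$, $\eta=\pi/4T$ and $\eta'=\pi/4T'$. Write $\Lambda=\Lambda(\eta)$ and $\Lambda'=\Lambda(\eta')$. Choose $j$ with $\Phi_j-\eta s_j=\Lambda$ and $\Phi_j=D(T)$, and define $x_*$ by $A_\eta(x_*)=(T+b)^2$.

The cosine in (3.2) is nonpositive for $T\le|t|\le3T$. Hence
$$e^{2\Lambda}\le I_1+I_2+I_3,$$
where $I_1,I_2,I_3$ are the integrals of $\pi^{-1}|\ell_j|^2e^{-2t^2-2\eta x}$ over
$$\{|t|\ge3T\},\qquad\{|t|\le T,\ x\ge x_*\},\qquad\{|t|\le T,\ x\le x_*\},$$
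respectively.

For $I_1$, use $|G_{jk}|e^{-\eta s_k}\le e^{\Phi_j+\Lambda}$ and the triangle inequality in $L^2(dx)$. They give
$$\int|\ell_j(x+it)|^2e^{-2\eta x}dx\le\sqrt\pi\,r^2e^{\eta^2+t^2+2\Phi_j+2\Lambda}.$$
Since $\Phi_j\le4T^2$ and $\operatorname{erfc}(3T)\le e^{-9T^2}$, we get
$$I_1\le r^2e^{1-T^2}e^{2\Lambda}\le\tfrac14e^{2\Lambda}.$$

For $I_2$, use (3.8) and substitute $v=\sqrt{A_\eta(x)}-T$. Since $T+v\le2Tv$ for $v\ge b$,
$$I_2\le\frac{16T^2}{\pi^2}B^2e^{2\Lambda}\int_b^\infty(T+v)e^{-2v^2}dv\le B^2T^3e^{-2b^2}e^{2\Lambda}\le\tfrac14e^{2\Lambda}.$$

For $I_3$, use (3.7) with the larger slope $\eta'$. Since $\eta'-\eta\ge\pi/4T^2$,
$$I_3\le\frac{TB^2}{\pi(\eta'-\eta)}\,e^{2\Lambda'+2(\eta'-\eta)x_*}\le\tfrac14\,e^{2b^2+2\Lambda'+2(\eta'-\eta)x_*}.$$

Together these estimates force
$$\Lambda\le\Lambda'+b^2+(\eta'-\eta)x_*=\Lambda'+b^2+\frac b{T'}\big((T+b)^2-\Lambda\big).$$
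Multiplying by $T'$ and rearranging gives $N(T)-N(T')\le b(T^2+3bT)$. By convexity, $bD(T')\le N(T)-N(T')$. This proves (3.12).

The conclusion of (3.12) implies $\sqrt{D(T')}\le T'+\frac52b\le2T'$, so the implication can be iterated. Starting from $D(P)\le P^2$, we find
$$\sqrt{D(T_m)}\le T_m+\tfrac52b\qquad\text{whenever } T_m=P-mb\ge3b,\quad m=0,1,\dots.$$
Monotonicity of $D$ now yields $\sqrt{D(T)}\le T+7b$ for $0\le T\le P$. This bound is trivial if $P<3b$. As $N(0)\le0$, integration gives
$$T\Phi_j-\frac\pi4s_j\le N(T)\le\tfrac13(T+7b)^3\qquad(0\le T\le P,\ \ 1\le j\le r).$$

Let $q=\sqrt{\Phi_j}$. If $q\ge11b$, the choice $T=q-7b$ gives $q^2(q-\frac{21}2b)\le\frac{3\pi}8s_j$. In all cases, therefore,
$$\sqrt{\Phi_j}\le\big(3\pi s_j/8\big)^{1/3}+11b.$$
By reflection, the same bound holds with $L-s_j$ in place of $s_j$.

In particular $P\le13Lb$, so $b^2\le\log(2B)+2\log(13Lb)$. Hence $b^2\le C\gamma$, which proves (3.10). Finally, (3.11) follows from (3.10) and Lemma 3.3, because $|\ell_j|\le\Gamma_\infty$ on $\mathbb R$. ∎

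Summing the local bound produces the same constant $c_*$ as in Theorem 3.5.

**Theorem 3.8.** *Every $r$-point set $S\subset[0,L]$, with $L\ge1$, satisfies*
$$r\le c_*L^{4/3}+C\big(L\sqrt\gamma+\gamma\big). \tag{3.13}$$
*Consequently, for $\lambda>1$, all sufficiently large $r$, all $\rho\ge\lambda\rho_*(r)$ and all $1\le p\le\infty$,*
$$\log\Gamma_p^*(r,\rho)\ge c_\lambda\min(r^2\rho^2,\,r)\ge c_\lambda'\sqrt r. \tag{3.14}$$

*Proof.* Sum (3.11) over $m$ intervals of length $L/m$. The function $\delta^{1/3}$ has total variation $O(L^{1/3})$, so
$$r\le c_*L^{4/3}+C\Big(\frac{L^{4/3}}m+L\sqrt\gamma+m\sqrt\gamma\,\big(L^{1/3}+\sqrt\gamma\big)\Big).$$
The choice $m=\lceil L^{1/3}/\sqrt\gamma\rceil$ gives (3.13).

For (3.14), monotonicity allows us to assume $\lambda\rho_*\le\rho\le r^{-1/2}$. Then $r-c_*L^{4/3}\ge(1-\lambda^{-4/3})r$, so (3.13) gives $\gamma\ge c_\lambda r^2\rho^2$. Since $r^2\rho^2\ge\sqrt r/4$, the term $\log(2rL)=O(\log r)$ in $\gamma$ is negligible. ∎

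By (2.1), the order $r^2\rho^2$ in (3.14) is optimal throughout the range $\lambda\rho_*\le\rho\le r^{-1/2}$.

The transition also determines the reach of (1.1). Below $\rho_*$, for the set of Theorem 3.5, the right side of (1.1) is small once $\operatorname{dist}(x,S)\ge C\rho\sqrt{\log r}$. Above $\rho_*$, for every set, it exceeds $1$ until $\operatorname{dist}(x,S)\ge c\rho\,r^{1/4}$.

**The boundary effect.** It is observed in [5] that, for large bandwidth, the posterior covariance is greatest near the boundary. Theorem 3.7 shows that no stable design can remove the corresponding effect in the leave-one-out variance:
$$V_j(s_j)\ge\exp\Big(-\tfrac12\big[(3\pi\delta(s_j))^{1/3}+C\sqrt\gamma\,\big]^2\Big).$$
The theorem also identifies the extremal designs.

**Corollary 3.9.**

(a) *Suppose that $r\to\infty$, $\rho/\rho_*(r)\to1$ and $\log\Gamma_\infty=o(\sqrt r)$. In the original coordinates on $[0,1]$, the empirical distribution of $S$ converges weakly to the density*
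$$\tfrac43\big(2\min(x,1-x)\big)^{1/3}.$$

(b) *Equispaced points whose density $n=(r-1)\rho$ satisfies $C\sqrt{\log r}\le n\le\sqrt{r-1}$ have $\log\Gamma_\infty\asymp n^2$.*

*Proof.* In (a) we have $\sqrt\gamma=o(L^{1/3})$. Applying (3.11) to fixed, arbitrarily fine partitions shows that every limit measure is dominated by the stated density. Both have mass $1$, so they coincide.

In (b), apply (3.11) to $J=[0,n]$. This gives $n^2\le C(n^{1/3}+\sqrt\gamma)(n+\sqrt\gamma)$, and hence $\gamma\ge cn^2$. Since $\gamma\le\log\Gamma_\infty+\log(2r^2)$, the lower bound follows. The upper bound is (2.1). ∎

Sets as in (a) exist, by Theorem 3.5 with $\lambda$ tending to $1$ sufficiently slowly. Their distribution contrasts with that of Chebyshev points, which cluster at the ends.

> *Near the critical bandwidth, stable observations must thin out toward the boundary.*

## 4. Observations in Higher Dimensions

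Call a family of sets $S\subset[0,L]^d$, with $L\to\infty$, *stable* if $\Gamma_2=L^{O(1)}$. Constants in this section may depend on $d$.

For a grid $S=S_1\times\dots\times S_d$, the weight vector is a tensor product, so $\Gamma_p(S)=\prod_i\Gamma_p(S_i)$. By Theorems 3.5 and 3.8, the largest stable grids have $(c_*^d+o(1))L^{4d/3}$ points. For arbitrary sets we prove the following bound.

**Theorem 4.1.** *Every stable family satisfies $r=O\big(L^{3d/2}(\log L)^{d/4}\big)$.*

*Proof.* Put $\beta=1+\log\Gamma_2=O(\log L)$, and let
$$m=\sum_k\|s_k\|^2\le drL^2,\qquad Q=-\tfrac12\sum_{k,l}G_{kl}\,\kappa(s_k-s_l)\|s_k-s_l\|^2.$$
By the Cauchy–Binet formula, $E(q)=\det[e^{q\,s_k\cdot s_l}]$ is a power series in $q$ with nonnegative coefficients. Thus $\log E$ is a convex function of $\log q$. Differentiating the determinant gives $E'(1)/E(1)=m+Q$.

Hadamard's inequality, applied to the matrix $[\ell_j(qs_i)]$, now gives
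$$r\beta\ge\log\frac{\det K_{qS,S}}{\det K_{SS}}=\log\frac{E(q)}{E(1)}-\frac{q^2-1}2\,m\ge Q\log q-(q-1)^2m\qquad(q\ge1).$$
The choice $q=1+\sqrt\beta/L$ yields $Q\le CrL\sqrt\beta$.

The measure $\mu=\pi^{-d}\omega\,dx\,dt$ has mass $r$ and density at most $\pi^{-d}$. By (3.3), its second moments are
$$\int\|t\|^2d\mu=\frac{rd+Q}2\le CrL\sqrt\beta,\qquad\int\|x\|^2d\mu=m+\frac{rd+Q}2\le CrL^2.$$
By Markov's inequality, half of its mass lies in a set $\{\|x\|\le CL,\ \|t\|^2\le CL\sqrt\beta\}$. Comparing with the volume of this set gives $r\le CL^{3d/2}\beta^{d/4}$. ∎

Concentric spheres come within $1/2$ of this exponent in every dimension $d\ge2$. For $d\ge4$ they carry more points than any stable grid, since $(3d-1)/2>4d/3$.

**Theorem 4.2.** *For $d\ge2$ there is a stable family with $r\ge c\,L^{(3d-1)/2}/\sqrt{\log L}$.*

*Proof.* We use two classical facts. Let $Z_m$ be the reproducing kernel of the spherical harmonics of degree $m$ for normalized surface measure, so that $|Z_m|\le Z_m(1)\le C(m+1)^{d-2}$. For unit vectors $\xi,\xi'$, Gegenbauer's expansion is
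$$e^{a(\xi\cdot\xi'-1)}=\sum_{m\ge0}\mu_m(a)Z_m(\xi\cdot\xi'),\qquad\mu_m(a)=c_d\,a^{1-d/2}e^{-a}I_{m+d/2-1}(a).$$
The uniform asymptotics of the modified Bessel function [10, Chapter 10] give
$$I_\nu(a)\asymp(\nu^2+a^2)^{-1/4}\exp\big(\sqrt{\nu^2+a^2}-\nu\operatorname{arsinh}(\nu/a)\big)\qquad(\nu\ge0,\ a\ge1).$$
The exponent equals $a-\nu^2/2a+O(\nu^4/a^3)$, and it is at most $a-c\min(\nu^2/a,\nu)$. Hence, for $R^2/2\le a\le2R^2$ and any fixed $C_1$,
$$\mu_m(a)\asymp R^{1-d}e^{-m^2/2a}\quad(m\le C_1R^{3/2}),\qquad\mu_m(a)\le Ce^{-c\min(m^2/R^2,\,m)}\quad(m\ge0). \tag{4.1}$$
Only the constants in the first estimate depend on $C_1$.

*One sphere.* Place the origin at the center of the cube, and let $L/4\le R\le L/2$. Let $n_R\asymp R^{3(d-1)/2}$ be the dimension of the harmonics of degree at most $R^{3/2}$. Choose $n_R$ points $R\xi_k$ on the sphere of radius $R$ that maximize the kernel determinant.

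By Lemma 2.1, $|\ell_j|\le1$ and $V_j\le e^{-2\Phi_j}$ on this sphere. The mean of $V_j$ over the sphere is the trace of a positive operator, namely the kernel's integral operator minus an operator of rank $n_R-1$. This trace is at least the $n_R$-th eigenvalue of the integral operator, which is at least $e^{-CR}$ by (4.1). Therefore $|G_{jk}|\le e^{CR}$.

Let $y=qR\xi$ with $q\ge0$, and let $u=|q-1|R$ be its distance to the sphere. If $u>R/2$ and $R$ is large, then $|\ell_j(y)|\le e^{CR-u^2/2}\le e^{-u^2/4}$. If $u\le R/2$, write
$$\ell_j(y)=e^{-u^2/2}\sum_m\mu_m(qR^2)Y_m(\xi),\qquad Y_m(\xi)=\sum_kG_{jk}Z_m(\xi\cdot\xi_k).$$
We have $|Y_m|\le e^{CR}Z_m(1)$. By (4.1), the terms with $m>C_1R^{3/2}$ therefore sum to $O(1)$ when $C_1$ is large.

The function $\mu_m(R^2)Y_m$ is the component of degree $m$ of $\ell_j$ on the sphere, so its modulus is at most $Z_m(1)$. For $m\le C_1R^{3/2}$, (4.1) gives $\mu_m(qR^2)\le Ce^{Cu}\mu_m(R^2)$. Summing, we conclude that for every $y$,
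$$|\ell_j(y)|\le L^Ce^{-u^2/4}. \tag{4.2}$$

*Many spheres.* Take radii in $[L/4,L/2]$ with spacing $C_2\sqrt{\log L}$, and let $S$ be the union of the resulting sets. It has the stated size.

Let $\tilde\ell(y)$ be the vector of all the single-sphere weights, and let $U=[\tilde\ell_j(s_k)]$. For large $C_2$, (4.2) shows that $U$ is within $1/(2r)$ of the identity in every entry. Thus $\|U^{-1}\|\le2$. Each $\tilde\ell_j$ lies in $\operatorname{span}\{\kappa(\cdot-s):s\in S\}$, so the weight vector of $S$ is $U^{-1}\tilde\ell(y)$. Hence $\Gamma_2\le2\sqrt r\,L^C$. ∎

## 5. Conclusion

On an interval, the best achievable value of $\Gamma_\infty$ passes from $1+o(1)$ to $\exp(\Theta(\sqrt r))$ as the bandwidth crosses $3(128\pi^2)^{-1/4}r^{-3/4}$. For every $p$, the same bandwidth separates polynomial from stretched exponential growth of $\Gamma_p$. The transition is governed by the boundary: in a stable set, the local density at distance $\delta$ from it is asymptotically at most $(3\pi\delta)^{1/3}/\pi$, in units of the bandwidth.

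Two questions remain open. Below the threshold we prove only $\Gamma_2^*=O(\sqrt r)$, and we do not know whether $\Gamma_2^*$ stays bounded. For arbitrary sets in dimension $d\ge2$, we show that the exponent of the largest stable size lies between $\max\{4d/3,(3d-1)/2\}$ and $3d/2$, but we do not determine it.
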